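\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\br}[1]{\langle M\rangle_{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Input and Estimation for the AR(1) Model with Stationary Gaussian Noise: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Cai's results on input design and maximum likelihood estimation for a first order autoregression with regular stationary Gaussian noise. One trace identity shows that whitening the noise changes the lag operator by a Hilbert--Schmidt operator. This reduces the Fisher information to the white noise case, with no Riccati equation or Cameron--Martin formula. The theorem on the estimator is proved in full. The theorem on the input is false as printed, because its proof uses a boundedness assumption that its statement omits. We prove it under a weaker assumption, and we also find the true limit when no such assumption is made.
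\end{abstract}

\section{Introduction}\label{sec:intro}

Autoregressions with dependent noise arise when fractional volatility models, such as those of Comte and Renault \cite{CR98} and Gatheral \textit{et al.} \cite{GJR18}, are discretized. If the experimenter can add an input to such a system, a good choice of input improves the estimation of the mean reversion. Brouste and Cai \cite{BC13} studied this question for the fractional Ornstein--Uhlenbeck process, and Cai \cite{Cai} for the model
\begin{equation}\label{model}
X_n=\vartheta X_{n-1}+u(n)+\xi_n,\qquad n\ge1,\qquad X_0=0 .
\end{equation}
Here $\vartheta$ is unknown, with $0<|\vartheta|<1$ in \cite{Cai}, and the input $u$ is deterministic. The noise $\xi$ is a centered stationary Gaussian sequence with known covariance $\rho$, $\rho(0)=1$, whose spectral density satisfies
\begin{equation}\label{szego}
\int_{-\pi}^{\pi}|\log f_\xi(\lambda)|\,d\lambda<\infty .
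\end{equation}
Write $\I_N(\vartheta,u)$ for the Fisher information in $X_1,\dots,X_N$. The problem is to find the growth of
\[
\J_N(\vartheta)=\sup_{u\in\U_N}\I_N(\vartheta,u),
\]
where $\U_N$ is the energy ball \eqref{ball}, together with an input and an estimator that attain this precision. Theorem 3.1 of \cite{Cai} asserts that an explicit input is asymptotically optimal and that
\begin{equation}\label{claim}
\lim_{N\to\infty}\frac{\J_N(\vartheta)}{N}=\I(\vartheta),\qquad\text{where}\quad
\I(\vartheta)=\frac1{1-\vartheta^2}+\frac1{(1-|\vartheta|)^2}.
\end{equation}
Theorem 3.2 of \cite{Cai} asserts that, under this input, the maximum likelihood estimator (MLE) is strongly consistent, uniformly consistent and uniformly asymptotically normal, with convergence of all moments.

The proofs in \cite{Cai} build on Brouste, Cai and Kleptsyna \cite{BCK}, who treated $u=0$ by embedding the data in a two-dimensional Markov chain and analyzing a Laplace transform through products of transfer matrices. To this \cite{Cai} adds a second Laplace transform, which bounds an eigenvalue, and a Cameron--Martin formula with its Riccati equation. Soltane \cite{Sol}, also for $u=0$, compared the chain with an ergodic autoregression driven by white noise. That comparison is the closest in spirit to ours, but it estimates the same kind of matrix products and assumes a decay rate for the partial correlations.

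We compare operators instead. If $S$ is the lag and $W$ is the matrix that whitens the noise, then $WSW^{-1}-S$ is Hilbert--Schmidt (Lemma \ref{lem:trace}). The proof is a few lines long and uses neither the chain nor the Levinson--Durbin recursion. What remains of the design problem is a geometric series.

\begin{rem}\label{rem:false}
Theorem 3.1 of \cite{Cai} cannot be proved exactly as printed. Its proof takes the normalized input $f$ of \eqref{ball} to be bounded. But $\U_N$ also contains an initial impulse of size $\sqrt N$, and this can violate \eqref{claim} (Examples \ref{ex:ar2} and \ref{ex:generic}). We prove \eqref{claim} once such impulses are excluded, and compute the limit over all of $\U_N$ as well. Also, for $\vartheta<0$ the alternating sign in the optimal input has to stand inside the sum (Example \ref{ex:ar1}). Nothing beyond \eqref{szego} is assumed about the noise.
\end{rem}

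\begin{rem}
Some ingredients are borrowed. Lemma \ref{lem:trace} has a known analogue for orthogonal polynomials on the unit circle: under \eqref{szego} the CMV matrix is a Hilbert--Schmidt perturbation of the free one \cite[(3.6)]{Simon}. Whitening and the martingale form of the error are as in \cite{BCK,Cai}. The proof of \eqref{tail} is the white noise argument of Bercu and Touati \cite[Appendices C and D]{BT}, which goes back in part to de la Pe\~na; we observe that it survives colored noise and an input. The stopping device in the last proof is standard in martingale limit theory \cite[Chapter 3]{HH}.
\end{rem}

Section \ref{sec:prelim} rewrites the model as a regression, Section \ref{sec:main} states the two theorems, and Section \ref{sec:ex} contains the examples. The theorems are proved in the Appendix, independently of the examples.

\section{Preliminaries and Notations}\label{sec:prelim}

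Sequences and infinite matrices are indexed from $1$. We write $B_N$ for the upper left $N\times N$ block of $B$, and $x^{(N)}=(x_1,\dots,x_N)$, padded with zeros when viewed in $\ell^2$. For lower triangular matrices, products and inverses involve only finite sums, and $(BC)_N=B_NC_N$, $(Bx)^{(N)}=B_Nx^{(N)}$. The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, the Hilbert--Schmidt norm by $\|B\|_2=(\sum B_{nm}^2)^{1/2}$, and the transpose by $B^*$.

\subsection{Stationary Gaussian sequences}

The innovations of the noise are
\[
\sigma_n\varepsilon_n=\xi_n-\E(\xi_n\mid\xi_1,\dots,\xi_{n-1})=\sum_{m=1}^nk(n,m)\xi_m,\qquad k(n,n)=1,
\]
where $\sigma_n>0$ and the $\varepsilon_n$ are independent $\mathcal N(0,1)$. Let $\F_n$ be generated by $\varepsilon_1,\dots,\varepsilon_n$, and let $K$ be the inverse of the lower triangular matrix $k$. By stationarity, $\sigma_n^2$ decreases to the variance $\sigma_\infty^2$ of the error of prediction from the infinite past. Kolmogorov's formula \cite[Section 5.8]{BD} states that $\sigma_\infty^2=2\pi\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log f_\xi\big)$. Thus
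\begin{equation}\label{sigma}
1=\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_\infty>0,
\end{equation}
which is our only use of \eqref{szego}. The matrix $W=(k(n,m)/\sigma_n)$ satisfies $W\xi=\varepsilon$. Hence, for $\Gamma=(\rho(|n-m|))$,
\begin{equation}\label{chol}
\Gamma_N^{-1}=W_N^*W_N .
\end{equation}

\subsection{Model Transformation}

The normalized input and the control space of \cite{Cai} are
\begin{equation}\label{ball}
f(n)=\frac1{\sigma_{n+1}}\sum_{m=1}^nk(n,m)u(m),\qquad \U_N=\big\{u:\ \|f^{(N)}\|^2\le N\big\}.
\end{equation}
The map $u\mapsto f$ is a bijection, and $Wu=\Lambda f$ with $\Lambda=\operatorname{diag}(\sigma_{n+1}/\sigma_n)$. Define
\[
Sx=(0,x_1,x_2,\dots),\qquad T=WSW^{-1},\qquad R=R(\vartheta)=T(\Id-\vartheta T)^{-1},
\]
and let $Y=WSX=TWX$ be the whitened lagged observations. Multiplying \eqref{model} by $W$ gives
\begin{equation}\label{reg}
WX=\vartheta Y+\Lambda f+\varepsilon,\qquad\text{so that}\qquad Y=R(\Lambda f+\varepsilon).
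\end{equation}
For every real $\vartheta$, the matrices $T$ and $R=T+\vartheta T^2+\cdots$ are strictly lower triangular, with
\begin{equation}\label{subdiag}
R_{n+1,n}=T_{n+1,n}=\sigma_n/\sigma_{n+1}\ge1 .
\end{equation}
In particular $Y_n$ is $\F_{n-1}$-measurable.

\subsection{Fisher Information}

By \eqref{reg}, the log-likelihood is $-\frac12\sum_{n\le N}\big((WX-\Lambda f)_n-\vartheta Y_n\big)^2$ plus a constant. For $N\ge2$ its maximizer $\hat\vartheta_N$ satisfies
\begin{equation}\label{error}
\hat\vartheta_N-\vartheta=\frac{M_N}{\br N},\qquad M_N=\sum_{n=1}^NY_n\varepsilon_n,\qquad \br N=\sum_{n=1}^NY_n^2 ,
\end{equation}
where $\br N\ge Y_2^2>0$ almost surely. Its second derivative is $-\br N$, so
\begin{equation}\label{fisher}
\I_N(\vartheta,u)=\E_\vartheta\br N=\|R_N\|_2^2+\|(R\Lambda)_Nf^{(N)}\|^2 .
\end{equation}

\section{Main Results}\label{sec:main}

Choose $s\in\{-1,1\}$ with $s\vartheta=|\vartheta|$, and put
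\[
u_{opt}(n)=\sum_{m=1}^nK(n,m)\,s^m\sigma_{m+1}.
\]
This is the input with $f(n)=s^n$. It lies in every $\U_N$ and depends on $\vartheta$ only through its sign. All statements and proofs apply equally to $-u_{opt}$.

\begin{thm}\label{thm:input}
The following limits hold as $N\to\infty$, uniformly for $\vartheta$ in compact subsets of $(-1,1)$.
\begin{itemize}
\item[(a)] $\I_N(\vartheta,u_{opt})/N\to\I(\vartheta)$.
\item[(b)] Let $\U'_N\subset\U_N$ be any classes that contain $u_{opt}$ and satisfy
\begin{equation}\label{noimpulse}
\sup_{u\in\U_N'}|u(n)|=o(\sqrt N)\qquad\text{for each fixed }n,
\end{equation}
and let $\J'_N(\vartheta)=\sup_{u\in\U'_N}\I_N(\vartheta,u)$. Then $\J'_N(\vartheta)/N\to\I(\vartheta)$. Thus $u_{opt}$ is asymptotically optimal in these classes.
\item[(c)] Over the whole of $\U_N$,
\[
\frac{\J_N(\vartheta)}N\to\frac1{1-\vartheta^2}+\|R(\vartheta)\Lambda\|^2<\infty .
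\]
\end{itemize}
\end{thm}

\begin{rem}
Condition \eqref{noimpulse} holds for the inputs with $|f|\le C$, where $C\ge1$ is any constant, which is the case treated by the proof in \cite{Cai}. It also holds for $\U'_N=\{u,u_{opt}\}$, where $u$ is any admissible input that does not depend on the horizon $N$, bounded or not. So no such input does asymptotically better than $u_{opt}$.
\end{rem}

The second theorem shows that the MLE attains the precision found in (a) and (b).

\begin{thm}\label{thm:mle}
The MLE has the following properties.
\begin{itemize}
\item[(a)] For every input, every real $\vartheta$, and all $N\ge2$ and $x>0$,
\begin{equation}\label{tail}
\Pb_\vartheta\{|\hat\vartheta_N-\vartheta|>x\}\le2(1+x^2)^{-(N-1)/4}.
\end{equation}
In particular $\hat\vartheta_N$ is strongly consistent, and uniformly consistent on $\mathbb R$.
\item[(b)] Let the input be $u_{opt}$, let $\mathbb K\subset(-1,1)$ be compact, and let $\eta_\vartheta\sim\mathcal N(0,1/\I(\vartheta))$. For every continuous $g$ of at most polynomial growth,
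\[
\lim_{N\to\infty}\sup_{\vartheta\in\mathbb K}\Big|\E_\vartheta\, g\big(\sqrt N(\hat\vartheta_N-\vartheta)\big)-\E g(\eta_\vartheta)\Big|=0 .
\]
\end{itemize}
\end{thm}

Bounded $g$ gives uniform asymptotic normality, and $g(x)=|x|^q$ gives uniform convergence of the moments of every order $q>0$. The case $q=2$ and Theorem \ref{thm:input}(b) give efficiency: $\J'_N(\vartheta)\,\E_\vartheta(\hat\vartheta_N-\vartheta)^2\to1$ uniformly on $\mathbb K$.

\section{Examples}\label{sec:ex}

These examples justify the corrections announced in Remark \ref{rem:false}.

\begin{exa}[AR(2) noise]\label{ex:ar2}
Let $\xi$ be the stationary solution of $\xi_n=\frac4{25}\xi_{n-1}+\frac45\xi_{n-2}+\frac9{25}w_n$, with $w_n$ independent $\mathcal N(0,1)$. Then $\rho(0)=1$, $\rho(1)=\frac45$, $\sigma_2=\frac35$ and $\sigma_3=\frac9{25}$, so
\[
Y_2=\tfrac53X_1,\qquad Y_3=\tfrac{25}9\big(X_2-\tfrac4{25}X_1\big).
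\]
Take $\vartheta=\frac15$ and the input in $\U_N$ with $f=(\sqrt N,0,0,\dots)$. It has $u(1)=\frac35\sqrt N$ and $u(2)=\frac45u(1)$, so $\E X_1=\E X_2=\frac35\sqrt N$. Hence $\E Y_2=\sqrt N$ and $\E Y_3=\frac75\sqrt N$. For all $N\ge3$ we get
\[
\frac{\J_N(1/5)}N\ge1+\frac{49}{25}>\frac{125}{48}=\I(1/5),
\]
which contradicts \eqref{claim}.
\end{exa}

\begin{exa}[Fractional Gaussian noise]\label{ex:generic}
Suppose, for an arbitrary noise, that \eqref{claim} holds along some sequence $\vartheta\to0$. Theorem \ref{thm:input}(c) and the continuity in Lemma \ref{lem:compare} give $\|T\Lambda\|\le1$. The subdiagonal entries of $T\Lambda$ equal $1$, so all its other entries vanish. Writing $\sigma_n^2/\sigma_{n+1}^2=1+t_n$ with $t_n\ge0$, the identity \eqref{trace} below becomes
\[
1+\sum_{n<N}t_n=\prod_{n<N}(1+t_n),
\]
so at most one $t_n$ is nonzero. Now $t_n\ne0$ exactly when the partial correlation at lag $n$ is nonzero. Therefore \eqref{claim} fails for all sufficiently small $|\vartheta|$ whenever two partial correlations are nonzero. This includes fractional Gaussian noise with $H\ne\frac12$, for which $\rho(1)\ne0$ and $\rho$ is not geometric.
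\end{exa}

\begin{exa}[AR(1) noise]\label{ex:ar1}
Let $\rho(n)=r^n$ with $|r|<1$, so that $\sigma_n=\sigma_2$ for $n\ge2$. The subdiagonal of $T_N$ then accounts for the whole sum \eqref{trace}. It follows that $T\Lambda=S$ and $TS=S^2$, whence $R\Lambda=S(\Id-\vartheta S)^{-1}$. This operator has norm $1/(1-|\vartheta|)$, so \eqref{claim} does hold over all of $\U_N$.

For $\vartheta<0$, however, the input printed in \cite{Cai} is $\pm(-1)^n\sum_{m\le n}K(n,m)\sigma_{m+1}$, which here equals $\pm(-1)^n\sigma_2(1-r^n)/(1-r)$. It has $|f(n)|=|u(n)-ru(n-1)|/\sigma_2\to(1+r)/(1-r)$. For $r>0$ and large $N$ it does not belong to $\U_N$.
\end{exa}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:input}}

\begin{lem}\label{lem:trace}
For every $N\ge1$,
\begin{equation}\label{trace}
\|T_N\|_2^2=N-2+\sigma_N^{-2}.
\end{equation}
Consequently $\|T-S\|_2^2\le\sigma_\infty^{-2}-1<\infty$.
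\end{lem}

\begin{proof}
By \eqref{chol}, $\|T_N\|_2^2=\tr(\Gamma_N^{-1}S_N\Gamma_NS_N^*)$. By stationarity, $S_N\Gamma_NS_N^*$ is $\Gamma_N$ with its first row and column replaced by zeros. So the trace is the sum of the numbers $(\Gamma_N^{-1})_{ij}\Gamma_{ij}$ over $2\le i,j\le N$. In the full $N\times N$ array of these numbers, every row and every column sums to $1$. Removing the first row and column therefore leaves $N-2+(\Gamma_N^{-1})_{11}$. Since $\Gamma_N$ is invariant under time reversal, $(\Gamma_N^{-1})_{11}=(\Gamma_N^{-1})_{NN}$, which is $\sigma_N^{-2}$ by \eqref{chol}. This proves \eqref{trace}. Now \eqref{subdiag} gives
\[
\|T_N-S_N\|_2^2=\|T_N\|_2^2-2\sum_{n<N}T_{n+1,n}+(N-1)\le\sigma_N^{-2}-1 ,
\]
and we let $N\to\infty$.
\end{proof}

For white noise, $R$ is the matrix $G=S(\Id-\vartheta S)^{-1}=\sum_{j\ge0}\vartheta^jS^{j+1}$. Since $\|S\|=1$, we have $\|G\|\le1/(1-|\vartheta|)$.

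\begin{lem}\label{lem:compare}
For $|\vartheta|<1$, the matrix $R(\vartheta)$ is a bounded operator on $\ell^2$, norm continuous in $\vartheta$. Moreover, $R-G$ is Hilbert--Schmidt and $R\Lambda-G$ is compact.
\end{lem}

\begin{proof}
By Lemma \ref{lem:trace}, $\Id-\vartheta T$ is a compact perturbation of the invertible operator $\Id-\vartheta S$. By the Fredholm alternative, such an operator has a bounded inverse if it is injective. It is injective because it is lower triangular with unit diagonal. As inversion is norm continuous, the first assertion follows. The others follow from
\[
R-G=(\Id-\vartheta S)^{-1}(T-S)(\Id-\vartheta T)^{-1},\qquad R\Lambda-G=(R-G)+R(\Lambda-\Id),
\]
since $\Lambda-\Id$ is diagonal with entries tending to $0$, by \eqref{sigma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:input}]
Fix $\vartheta$. The squared norm of the $n$th row of $G$ tends to $1/(1-\vartheta^2)$, and $\|R_N-G_N\|_2$ is bounded by Lemma \ref{lem:compare}. Hence
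\[
\frac{\|R_N\|_2^2}{N}\to\frac1{1-\vartheta^2}.
\]
The supremum over $\U_N$ of the second term in \eqref{fisher} is $N\|(R\Lambda)_N\|^2$, and $\|(R\Lambda)_N\|$ increases to $\|R\Lambda\|$. This proves (c).

Next take any $u_N\in\U_N$ with $u_N(n)=o(\sqrt N)$ for each fixed $n$. Let $f_N$ be its normalized input and put $h_N=f_N^{(N)}/\sqrt N$. By \eqref{ball}, $\|h_N\|\le1$ and each coordinate of $h_N$ tends to $0$. So $h_N\to0$ weakly, and compactness gives $\|(R\Lambda-G)h_N\|\to0$. Thus \eqref{fisher} becomes
\[
\frac{\I_N(\vartheta,u_N)}N=\frac1{1-\vartheta^2}+\|G_Nh_N\|^2+o(1)\le\I(\vartheta)+o(1).
\]
For $u_N=u_{opt}$ we have $|(Gf)_n|=\sum_{j=0}^{n-2}|\vartheta|^j\to1/(1-|\vartheta|)$, so $\|G_Nh_N\|^2\to(1-|\vartheta|)^{-2}$. This proves (a), and with it the lower bound in (b). Choosing $u_N\in\U'_N$ with $\I_N(\vartheta,u_N)\ge\J'_N(\vartheta)-1$ gives the upper bound in (b).

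Finally, $\I_N(\vartheta,u)^{1/2}$ is the $L^2$ norm of the random vector $R_N(\Lambda f+\varepsilon)^{(N)}$, and $\E\|(\Lambda f+\varepsilon)^{(N)}\|^2\le2N$ for $u\in\U_N$. Therefore
\[
\Big|\sqrt{\I_N(\vartheta,u)/N}-\sqrt{\I_N(\vartheta',u)/N}\Big|\le\sqrt2\,\|R(\vartheta)-R(\vartheta')\| .
\]
This bound passes to suprema over $u$. By equicontinuity, the three limits are uniform on compact subsets of $[0,1)$ and of $(-1,0]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}

If each $H_n$ is real and $\F_{n-1}$-measurable, conditioning successively on $\F_{N-1},\dots,\F_0$ gives
\begin{equation}\label{exp}
\E\exp\Big(z\sum_{n=1}^NH_n\varepsilon_n-\frac{z^2}2\sum_{n=1}^NH_n^2\Big)=1
\end{equation}
for real $z$, and also for imaginary $z$ when the $H_n$ are bounded.

\begin{proof}[Proof of (a)]
By \eqref{reg} and \eqref{subdiag}, the law of $Y_{n+1}$ given $\F_{n-1}$ is Gaussian with variance at least $1$. Hence $\E(e^{-x^2Y_{n+1}^2/2}\mid\F_{n-1})\le(1+x^2)^{-1/2}$. As $Y_1,\dots,Y_n$ are $\F_{n-1}$-measurable, induction gives
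\[
\E e^{-x^2\br N/2}\le(1+x^2)^{-(N-1)/2}.
\]
By the Markov and Cauchy--Schwarz inequalities, for either sign,
\[
\Pb\{\pm M_N>x\br N\}\le\E e^{(\pm xM_N-x^2\br N)/2}
\le\Big(\E e^{\pm xM_N-x^2\br N/2}\Big)^{1/2}\Big(\E e^{-x^2\br N/2}\Big)^{1/2}.
\]
The first factor is $1$ by \eqref{exp}, so \eqref{error} gives \eqref{tail}. The bound does not involve $\vartheta$, which yields uniform consistency. It is summable in $N$, so the Borel--Cantelli lemma yields strong consistency.
\end{proof}

\begin{proof}[Proof of (b)]
The set $\mathbb K$ is compact and $\E g(\eta_\vartheta)$ is continuous in $\vartheta$. It is therefore enough to take true parameters $\vartheta_N\to\vartheta$ in $\mathbb K$, along an arbitrary subsequence of $N$, and to show that $\Delta_N=\sqrt N(\hat\vartheta_N-\vartheta_N)$ satisfies $\E g(\Delta_N)\to\E g(\eta_\vartheta)$.

In an orthonormal eigenbasis of $R_NR_N^*$, the Gaussian vector $Y^{(N)}$ has independent coordinates, with means $\mu_j$ and variances $\lambda_j\le\|R(\vartheta_N)\|^2$. Hence
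\[
\Var\br N=\sum_j(2\lambda_j^2+4\lambda_j\mu_j^2)\le4\|R(\vartheta_N)\|^2\,\E\br N .
\]
The norms are bounded by Lemma \ref{lem:compare}, and $\E\br N/N\to\I(\vartheta)$ by Theorem \ref{thm:input}(a). So $\br N/N\to\I(\vartheta)$ in probability.

Fix $c>\I(\vartheta)$ and put
\[
H_n=N^{-1/2}\,Y_n\mathbf 1\{\br n\le cN\},\qquad m_N=\sum_{n=1}^NH_n\varepsilon_n,\qquad V_N=\sum_{n=1}^NH_n^2 .
\]
Each $H_n$ is $\F_{n-1}$-measurable, and $V_N\le c$. With probability tending to $1$ we have $\br N\le cN$, and then $V_N=\br N/N$ and $\Delta_N=m_N/V_N$. By \eqref{exp} with $z=it$ and bounded convergence,
\[
\big|e^{t^2\I(\vartheta)/2}\,\E e^{itm_N}-1\big|\le\E\big|e^{t^2\I(\vartheta)/2}-e^{t^2V_N/2}\big|\to0 .
\]
Thus $m_N$ converges in law to $\mathcal N(0,\I(\vartheta))$, and $\Delta_N$ converges in law to $\eta_\vartheta$.

It remains to check uniform integrability. For $p\ge1$ and $N\ge8p$, \eqref{tail} and Bernoulli's inequality give
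\[
\Pb\{|\Delta_N|>x\}\le2\Big(1+\frac{x^2}N\Big)^{-N/8}\le2\Big(1+\frac{x^2}{8p}\Big)^{-p}.
\]
So $\sup_{N\ge8p}\E|\Delta_N|^p<\infty$ for every $p\ge1$. The variables $g(\Delta_N)$, for large $N$, are therefore uniformly integrable, and $\E g(\Delta_N)\to\E g(\eta_\vartheta)$.
\end{proof}

\end{document}
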